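# The Exact Price of Convergence for Followers in Repeated Games

Claude

*Autonomous unpublished manuscript*

## CONTENTS

1. Introduction
2. Setting and definitions
3. Past research on convergent following
4. A general criterion and a lower bound
5. An optimal following strategy
6. Discussion and future research

## 1. INTRODUCTION

### 1.1 Topic and context

An agent in a repeated game can teach, by holding on to one way of playing, or follow, by adapting to its opponent. Knobbout [6, Section 4.2] observes that a learner whose mixed action converges does both: it first follows, and then becomes a teacher. The topic of this paper is how much worse an agent must follow if it is eventually to stand still.

The difficulty arises at ties. Against an opponent to which several actions are best responses, a convergent learner must eventually ignore the fluctuations in what it sees. It then also ignores, for a while, an opponent that really does lean to one side.

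### 1.2 Motivation

Knobbout's teaching-following strategy [6] (see also [7]) uses the convergent algorithm AWESOME [3] as its follower. He argues that AWESOME learns in polynomial time against pure strategies, and conjectures the same against all stationary strategies [6, Section 6.2]. He also asserts a convergence guarantee against opponents that only converge to a stationary strategy [6, Proposition 8]. We ask how far these guarantees can be pushed, for AWESOME and for any follower that might replace it.

### 1.3 Objectives and results

We consider finite two-player games in which our agent has no weakly dominant action. (If it has one, following is free.) The answer depends on one constant of the game:

$$\rho^2=\max\Big\{\ \mathbb E_{j\sim y}\operatorname{Var}_{i\sim x}u(i,j)\ :\ x\text{ is a best response to }y\ \Big\}.$$

This is the largest payoff variance that our own randomization can cause while we best respond. Loss and learning time below are worst cases over stationary opponents.

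1. **Lower bound.** Every strategy that converges almost surely against all stationary opponents has expected loss at least $(\rho-o(1))\sqrt{2T\ln\ln T}$ at infinitely many horizons $T$ (Proposition 3).

2. **Matching strategy.** One strategy has regret at most $(\rho+o(1))\sqrt{2T\ln\ln T}$ against every sequence of actions, and is eventually constant against every stationary opponent (Proposition 7). A variant keeps the guarantees against stationary opponents and converges to a precomputed Nash equilibrium in self-play (Proposition 8). For small fixed failure probability, the optimal learning time to accuracy $\epsilon$ is thus $2\rho^2\epsilon^{-2}\ln\ln(1/\epsilon)$, in the limsup sense.

3. **Speed of settling.** Suppose the probability of moving after round $t$ must be $O(e^{-h(t)})$, where $h$ is nondecreasing and $h(t)/\ln t$ is nonincreasing. Then both bounds hold with $\ln\ln T$ replaced by $h(T)+\ln\ln T$.

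4. **AWESOME.** Knobbout's conjecture is true. With his schedule the learning time is $\Theta(\epsilon^{-5})$ for small fixed failure probability. No valid schedule achieves loss $O(\sqrt{T\ln T})$ (Proposition 9).

5. **Converging opponents.** No strategy converges to a best response against every converging opponent, and Proposition 8 of [6] is false as stated (Proposition 4).

### 1.4 Outline

Section 2 fixes definitions and Section 3 reviews earlier work. Section 4 states the convergence criterion and proves the limits it imposes. Section 5 constructs the optimal follower and compares it with AWESOME. Section 6 discusses what remains open.

## 2. SETTING AND DEFINITIONS

### 2.1 The stage game

Our agent has $m\ge2$ actions, called rows, and the opponent has $n\ge2$ actions. Our payoff $u(i,j)$ is known to us and is scaled to have minimum $0$ and maximum $1$. We extend $u$ bilinearly and put

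$$V(y)=\max_i u(i,y),\qquad \operatorname{gap}(x,y)=V(y)-u(x,y).$$

The set of rows attaining $V(y)$ is $BR(y)$, and $\Delta(S)$ is the set of mixed actions supported on $S$. A row is *dominant* if it lies in $BR(y)$ for every $y$. The function $\operatorname{gap}(x,\cdot)$ is 1-Lipschitz for $\|\cdot\|_1$.

We write $u_x$ for the function $j\mapsto u(x,j)$. For functions of $j$ we use $\mathbb E_yf=\sum_jy_jf(j)$, $\langle f,g\rangle_y=\mathbb E_y(fg)$ and $\|f\|_y^2=\langle f,f\rangle_y$.

### 2.2 Strategies and their performance

In round $t$ a *strategy* chooses a mixed action $x_t$ from the past actions and its private randomness, and draws $i_t$ from $x_t$. The opponent simultaneously plays $j_t$. Let $\mathcal F_t$ be generated by the private randomness and the first $t$ rounds. The *stationary opponent* $y$ draws each $j_t$ independently from $y$, and $P_y$ is the resulting law.

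**Definition 1.** *Against $y$, let $G_T=\sum_{t\le T}\operatorname{gap}(x_t,y)$. The* loss *of a strategy, $\operatorname{Loss}(T)$, is the supremum over $y$ of the expectation of $G_T$ under $P_y$.*

**Definition 2.** *The* learning time *$\tau(\epsilon,\delta)$ is the least $\tau$ such that, for every $y$ and every $T>\tau$, the average payoff over $T$ rounds is at least $V(y)-\epsilon$ with $P_y$-probability at least $1-\delta$.*

A strategy is *targeted optimal* against stationary opponents [6, Definition 11] if $\tau$ is bounded by a polynomial in $1/\epsilon$ and $1/\delta$. The two definitions are linked by

$$\sum_{t\le T}u(i_t,j_t)=TV(y)-G_T+M_T,\tag{1}$$

where $M_T$ is a martingale with mean zero and variance at most $T$.

## 3. PAST RESEARCH ON CONVERGENT FOLLOWING

### 3.1 Statistical research

The iterated logarithm in our results has a classical source. Farrell [5] showed that sequentially deciding the sign of a mean $\mu$ takes order $\mu^{-2}\ln\ln(1/|\mu|)$ observations along a sequence $\mu\to0$. The change of measure in Proposition 3 adapts this idea. Boundaries that a random walk crosses only finitely often are surveyed by Robbins [10], and Cover [4] used them to select from a countable list with finitely many mistakes. Yang [13] describes a related conflict between consistency and minimax rates in model selection.

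A follower faces a different problem from a test. It announces no decision, it may converge to a random mixed action without ever stopping, and it must handle ties among any number of actions at a continuum of opponents. The constant $\rho$ comes from resolving these features.

### 3.2 AI research

Bowling and Veloso [1] proposed convergence as a criterion for multiagent learning, and Powers and Shoham [9] proposed polynomial-time payoff guarantees. Without convergence, loss $O(\sqrt T)$ is available. Exponential weights with a decreasing learning rate satisfies

$$\max_i\sum_{t\le T}\big(u(i,j_t)-u(x_t,j_t)\big)\le2\sqrt{T\ln m}\tag{2}$$

for every $T$ and every sequence $(j_t)$ [2, Theorem 2.3]. The left side is called the *regret*.

The closest lower bound we know is due to Muthukumar, Phade and Sahai [8, Theorem 3.3 and Proposition C.1]. It concerns $2\times2$ competitive games and strategies with $O(\sqrt T)$ regret that depend only on time and the opponent's empirical frequencies. Such strategies fail to converge to equilibrium, even in probability, against an opponent who plays its equilibrium strategy. For almost sure convergence, we remove the restrictions on the strategy, cover every game without a dominant row, and locate the threshold with its constant. Convergence of a designed pair of learners is a different requirement, which can coexist with optimal regret [14].

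### 3.3 AWESOME

AWESOME [3] precomputes an equilibrium $(x^*,y^*)$ and plays in *runs*. A run consists of epochs $r=1,2,\dots$ of lengths $N_r$, with thresholds $e_r$ and $s_r$. Distances between distributions are measured in the maximum norm.

A run begins with $x^*$. If either player's empirical distribution in epoch $r$ is more than $e_r$ from its equilibrium strategy, AWESOME leaves $x^*$ for a uniformly random row. After each later epoch $r$ it applies two tests.

- It starts a new run if either player's empirical distribution has moved by more than $s_r$ since the previous epoch. This test is skipped for the first epoch after leaving $x^*$.
- It switches to a best response to the opponent's empirical distribution $\hat y^r$ if this gains more than $2|A|s_{r+1}$ against $\hat y^r$, where $|A|=\max(m,n)$.

**Definition 3.** *A schedule is* admissible *if $s_r$ decreases to $0$ and the numbers $a_r=(m+n)/(N_rs_{r+1}^2)$, for $r\ge2$, are below $1$ and summable.*

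Every *valid* schedule of [3, Definition 4] is admissible. So is Knobbout's schedule,

$$e_r=s_r=1/r,\qquad N_r=\big\lceil (m+n)r^2/(1-2^{-1/r^2})\big\rceil=\Theta(r^4),$$

for which $a_r\le(\ln2)(r+1)^2/r^4$.

With a valid schedule, AWESOME converges almost surely to a best response against every opponent that is stationary from some round on [3, Theorem 2]. Conitzer and Sandholm ask which schedules are fast, and whether structural changes can make the algorithm faster [3, Section 7].

## 4. A GENERAL CRITERION AND A LOWER BOUND

### 4.1 The criterion

Fix a nondecreasing function $h:[16,\infty)\to[0,\infty)$ such that $h(t)/\ln t$ is nonincreasing. The main examples are $h=0$ and $h(t)=\alpha\ln t$. Put

$$L(t)=h(t)+\ln\ln t,$$

with $L(t)=L(16)$ for $t<16$. Then $L\ge1$, $L$ increases to infinity, and $L(t)/\ln t$ is nonincreasing for $t\ge16$.

**Definition 4.** *A strategy is* $h$-convergent *if, against every stationary $y$, the sequence $x_t$ converges almost surely, and for every $\eta>0$*

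$$P_y\Big(\sup_{s,s'\ge t}\|x_s-x_{s'}\|_1>\eta\Big)=O(e^{-h(t)}).$$

*The implied constant may depend on $y$ and $\eta$.*

For $h=0$ this asks only for almost sure convergence. The limit may be random.

### 4.2 The constant of a game

Put

$$F(x,y)=\sum_ix_i\|u_i-u_x\|_y^2=\sum_ix_i\|u_i\|_y^2-\|u_x\|_y^2 .$$

Then $\rho^2$ is the maximum of $F$ on the compact set $\{(x,y):\operatorname{gap}(x,y)=0\}$. Note that $F$ is linear in $y$ and that $\rho\le1$.

**Proposition 1.** *If $p$ maximizes $F(\cdot,y)$ on $\Delta(BR(y))$, then $\|u_i-u_p\|_y^2\le F(p,y)$ for every $i\in BR(y)$, with equality when $p_i>0$.*

*Proof.* The derivative of $F(\cdot,y)$ at $p$ towards row $i$ is

$$\|u_i\|_y^2-\sum_kp_k\|u_k\|_y^2-2\langle u_p,u_i-u_p\rangle_y=\|u_i-u_p\|_y^2-F(p,y).$$

These derivatives are nonpositive, and their $p$-average is zero. □

**Proposition 2.** *Suppose no row is dominant. Then $\rho>0$. Moreover, there are $y^\circ$, a vector $v$ and rows $i_+,i_-$ such that $y^\circ\pm v$ are mixed actions, $i_\pm\in BR(y^\circ\pm bv)$ for all $b\in[0,1]$, and*

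$$d:=u(i_+,v)-u(i_-,v)\in(0,1].$$

*Proof.* If $V$ were affine, a best response to an interior point would be dominant. So on some segment the convex piecewise linear function $V$ has a kink $y^\circ$. Choose $v$ along that segment, short enough that $V$ is affine between $y^\circ$ and each of $y^\circ\pm v$.

Take $i_\pm\in BR(y^\circ\pm v/2)$. On the corresponding half-segment, $\operatorname{gap}(i_\pm,\cdot)$ is affine, nonnegative and zero at the midpoint, so it vanishes. The number $d$ is the jump in slope at the kink, so $d>0$. Also $d=\operatorname{gap}(i_-,y^\circ+v)\le1$.

Since $y^\circ\pm v\ge0$, the support of $v$ lies in that of $y^\circ$. Hence $\|u_{i_+}-u_{i_-}\|_{y^\circ}>0$. Mixing these two rows equally gives $\rho>0$. □

### 4.3 The lower bound

**Proposition 3.** *Suppose no row is dominant. Every $h$-convergent strategy satisfies*

$$\limsup_{T\to\infty}\frac{\operatorname{Loss}(T)}{\sqrt{2TL(T)}}\ge\rho,
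\qquad
\limsup_{\epsilon\to0}\frac{\epsilon^2\,\tau(\epsilon,\delta)}{L(\epsilon^{-2})}\ge2\rho^2\quad\text{for every }\delta<1/m .$$

*Proof.* Let $(p,y)$ attain $\rho^2$ and write $P=P_y$. For $i$ in the support of $p$, let $f_i=u_i-u_p$. By Proposition 1,

$$|f_i|\le1,\qquad \mathbb E_yf_i=0,\qquad\|f_i\|_y^2=\rho^2,\qquad\sum_ip_if_i=0 .$$

Fix $\theta\in(0,1)$ and $\eta>0$.

*Step 1: windows in which a first move is unlikely.* Let $T_k=(k!)^2$ and $\xi_k=x_{T_{k-1}+1}$. Let $W_k$ be the event that $\|x_t-\xi_k\|_1>\eta$ for some $t\in(T_{k-1},T_k]$. By convergence there is $k_0$ with $P(\bigcup_{k\ge k_0}W_k)\le\eta$. For $k\ge k_0$ define

$$U_k=\bigcup_{k_0\le l<k}W_l\in\mathcal F_{T_{k-1}},\qquad A_k=W_k\setminus U_k\in\mathcal F_{T_k}.$$

The events $A_k$ are disjoint, so Definition 4 gives $\sum_{k\ge K}P(A_k)\le Ce^{-h(T_{K-1})}$. For every large $K$, some integer $k\in[K,K+K/\ln K]$ therefore has

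$$P(A_k)\le Ce^{-h(T_{K-1})}\,\frac{\ln K}{K}.$$

For such $k$ we have $\ln T_k\sim2K\ln K\sim\ln T_{K-1}$. Thus $h(T_{K-1})\ge(1-o(1))h(T_k)$ and $\ln\ln T_k\sim\ln K$. Along an infinite sequence of $k$, to which we now restrict,

$$P(A_k)\le e^{-(1-o(1))L(T_k)}.\tag{3}$$

*Step 2: nearby opponents do not cause a move either.* Write $T=T_k$, $L=L(T)$ and $\lambda=\theta\sqrt{2L/T}/\rho$, so that $\lambda\to0$. For large $k$,

$$y^i_j=y_j\big(1+\lambda f_i(j)\big)$$

defines a mixed action. Let $Q_i=P_{y^i}$. On $\mathcal F_t$ the density of $Q_i$ with respect to $P$ is $e^{Z_t}$, where $Z_t=\sum_{s\le t}\ln(1+\lambda f_i(j_s))$.

Under $Q_i$ the summands are independent, with mean $\lambda^2\rho^2/2+O(\lambda^3)$ and variance $O(\lambda^2)$. So $Z_T$ has mean $(\theta^2+o(1))L$ and variance $O(L)$. Since $\theta^2<\theta$, Chebyshev's inequality gives $Q_i(Z_T>\theta L)\to0$. By (3),

$$Q_i(A_k)\le e^{\theta L}P(A_k)+o(1)=o(1).$$

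On $\mathcal F_{T_{k-1}}$ the relative entropy of $Q_i$ with respect to $P$ is $O(L/k^2)=O((\ln k)/k)$. By Pinsker's inequality, the two laws are within $o(1)$ in total variation on this $\sigma$-field. Consequently $Q_i(W_k)\le\eta+o(1)$, and the laws of $\xi_k$ under $Q_i$ and $P$ differ by $o(1)$.

*Step 3: no fixed mixed action serves all these opponents.* Put $\phi_i(x)=\langle u_i-u_x,f_i\rangle_y$. This function is bounded by $1$ in absolute value and is 1-Lipschitz for $\|\cdot\|_1$. For every $x$,

$$\sum_ip_i\phi_i(x)=\sum_ip_i\langle f_i+u_p-u_x,f_i\rangle_y=\rho^2.\tag{4}$$

Since $i\in BR(y)$, we also have

$$\operatorname{gap}(x,y^i)\ge u(i,y^i)-u(x,y^i)=\operatorname{gap}(x,y)+\lambda\phi_i(x)\ge\lambda\phi_i(x).$$

All gaps are nonnegative, so against $y^i$

$$G_T\ge\lambda T(1-k^{-2})\big(\phi_i(\xi_k)-\eta-\mathbf 1_{W_k}\big).\tag{5}$$

Take expectations under $Q_i$ and average with weights $p_i$. By Step 2 and (4),

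$$\operatorname{Loss}(T)\ge\frac{\theta}{\rho}\big(\rho^2-2\eta-o(1)\big)\sqrt{2TL}.$$

Letting $\theta\to1$ and $\eta\to0$ proves the first claim.

*Step 4: learning time.* Fix $0<c<\rho$ and $\delta<1/m$. Choose $\theta,\eta$ with $\theta(\rho^2-\eta)/\rho>c$ and $1/m-\eta>\delta$. By (4), for each $k$ some $i$ has $P(\phi_i(\xi_k)\ge\rho^2)\ge1/m$. Under $Q_i$, this event occurs without $W_k$ with probability at least $1/m-\eta-o(1)$.

Put $\epsilon=c\sqrt{2L/T}$. The martingale in (1) is $o(\sqrt{TL})$ in probability. So by (5), for large $k$ the average payoff is below $V(y^i)-\epsilon$ with probability greater than $\delta$. Since eventually $T\ge\epsilon^{-2}$,

$$\tau(\epsilon,\delta)\ge T=2c^2\epsilon^{-2}L(T)\ge2c^2\epsilon^{-2}L(\epsilon^{-2}).$$

Let $c\to\rho$. □

### 4.4 Converging opponents

Definition 18 of [6], taken from [1], calls a strategy *rational* if it converges to a best response whenever the opponent converges to a stationary strategy. Read as convergence of the mixed action, this cannot be achieved at any price.

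**Proposition 4.** *Suppose no row is dominant. Consider opponents that draw independently from a deterministic sequence $(y_t)$ in the segment $[y^\circ-v,y^\circ+v]$ of Proposition 2. Suppose a strategy converges almost surely to a best response whenever $(y_t)$ is eventually constant. Then there is a sequence $y_t\to y^\circ$ against which it almost surely fails to converge.*

*Proof.* For $b\in(0,1]$, any best response $x$ to $y^\circ+bv$ has $u(x,v)\ge u(i_+,v)$, because $u(x,y^\circ)\le u(i_+,y^\circ)$. Likewise any best response to $y^\circ-bv$ has $u(x,v)\le u(i_-,v)$.

The opponent plays $y^\circ+(-1)^kv/k$ during $(t_{k-1},t_k]$, with $t_0=0$. Given the earlier times, apply the hypothesis to the opponent that stays in stage $k$ forever. This gives $t_k>t_{k-1}$ such that, with probability at least $1-2^{-k}$,

$$u(x_{t_k},v)\ge u(i_+,v)-d/3\ \ (k\text{ even}),\qquad u(x_{t_k},v)\le u(i_-,v)+d/3\ \ (k\text{ odd}).$$

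Later stages do not affect these probabilities. By the Borel–Cantelli lemma the inequalities almost surely hold for all large $k$, so $u(x_t,v)$ does not converge. □

Proposition 8 of [6] asserts that, against a converging opponent, the teaching-following strategy either converges to a best response or earns within $\epsilon^p$ of its teaching value. Take the battle of the sexes, with unscaled payoff rows $(3,0)$ and $(0,1)$, and take $\epsilon^p<1$.

Here $y^\circ=(1/4,3/4)$, the teaching value is $3$, and $V\le3/2$ on the segment. The second alternative is therefore impossible, and the teaching phase ends almost surely. AWESOME with a valid schedule then satisfies the hypothesis above, so the first alternative also fails against some converging opponent.

## 5. AN OPTIMAL FOLLOWING STRATEGY

Throughout this section we assume that no row is dominant.

### 5.1 Where to settle

**Definition 5.** *A mixed action $x$ is a* centre *for $y$ if $x\in\Delta(BR(y))$ and $\|u_i-u_x\|_y\le\rho$ for every $i\in BR(y)$.*

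Proposition 1 gives a centre for each $y$. But the follower never learns $y$ exactly, and we want it to stop moving after finitely many rounds. Countably many centres turn out to be enough, with no loss in the constant.

**Proposition 5.** *There is a list $c^1,c^2,\dots$ of mixed actions that contains a centre for every $y$.*

*Proof.* Start with all rational mixed actions. For each nonempty set $S$ of rows, consider the polytope $Y_S=\{y:S\subseteq BR(y)\}$ and each of its faces $\Phi$, including $Y_S$ itself. If some $p\in\Delta(S)$ has $F(p,z)=\rho^2$ at a relative interior point $z$ of $\Phi$, add one such $p$ to the list. The linear function $F(p,\cdot)$ is at most $\rho^2$ on $\Phi$, so it then equals $\rho^2$ on all of $\Phi$. This adds finitely many points.

Now fix $y$ and let $S=BR(y)$. If the maximum of $F(\cdot,y)$ on $\Delta(S)$ is below $\rho^2$, then by Proposition 1 any rational point of $\Delta(S)$ close enough to a maximizer is a centre.

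Otherwise a point $p$ was added for the face of $Y_S$ that has $y$ in its relative interior. It satisfies $F(p,y)=\rho^2$, so it is a maximizer, and hence a centre by Proposition 1. □

Let $c(y)$ be the first centre for $y$ in the list. In round $t\ge2$, let $\hat y$ be the empirical distribution of $j_1,\dots,j_{t-1}$. Say that $x$ *passes* if, for every row $i$, the function $w=u_i-u_x$ satisfies:

- (a) $\mathbb E_{\hat y}w\le t^{-1/3}$;
- (b) if $\mathbb E_{\hat y}w\ge-t^{-1/3}$, then $\mathbb E_{\hat y}w^2\le\rho^2+t^{-1/3}$.

The *candidate* $z_t$ is the first of $c^1,\dots,c^t$ that passes. If none passes, or if $t=1$, it is $c^1$.

**Proposition 6.** *For every $y$ there is $a>0$ such that $P_y(z_t\ne c(y)\text{ for some }t>s)=O(\exp(-as^{1/3}))$.*

*Proof.* Suppose $t$ is large and $\|\hat y-y\|_1\le t^{-1/3}$. Then the expectations in (a) and (b) are within $t^{-1/3}$ of their values under $y$.

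The centre $c(y)$ satisfies (a) for all rows and (b) for rows in $BR(y)$. For the other rows $\mathbb E_yw<0$, so the premise of (b) is false. Thus $c(y)$ passes.

Each of the finitely many earlier entries fails. An entry that is not a best response violates (a). An entry that is a best response has some $i\in BR(y)$ with $\mathbb E_yw=0$ and $\mathbb E_yw^2>\rho^2$, and violates (b). So $z_t=c(y)$.

By Hoeffding's inequality, $\|\hat y-y\|_1>t^{-1/3}$ has probability at most $2n\exp(-2(t-1)t^{-2/3}/n^2)$. Sum over $t>s$. □

### 5.2 The algorithm

The follower plays its candidate whenever the regret accumulated in candidate rounds is within the increasing budget

$$B(t)=\sqrt{2t}\,\big(\rho L(t)^{1/2}+L(t)^{1/4}\big).$$

Keeping separate accounts for a preferred rule and a safe rule is an idea used in FlipFlop [12].

**Algorithm 1** Convergent follower

1. Set $D^i\leftarrow0$ for every row $i$.
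2. In round $t=1,2,\dots$:
   - If $\max_iD^i\le B(t)$, play $x_t=z_t$, and add $u(i,j_t)-u(z_t,j_t)$ to each $D^i$.
   - Otherwise, play one step of exponential weights. This subroutine sees only these *fallback* rounds.

**Proposition 7.** *Algorithm 1 has the following properties.*

1. *Against every sequence of actions, its regret after $T$ rounds is at most*
$$R(T):=B(T)+1+2\sqrt{T\ln m}=(\rho+o(1))\sqrt{2TL(T)}.$$
2. *It has $\operatorname{Loss}(T)\le(\rho+o(1))\sqrt{2TL(T)}$ and is targeted optimal against stationary opponents. For each fixed $\delta>0$, as $\epsilon\to0$,*
$$\tau(\epsilon,\delta)\le(2\rho^2+o(1))\,\epsilon^{-2}L(\epsilon^{-2}).$$
3. *For every $y$, $P_y(x_t\ne c(y)\text{ for some }t\ge T)=o(e^{-h(T)})$. In particular, it is $h$-convergent and almost surely plays one fixed best response from some round on.*

*Proof.* **Regret.** The account $D^i$ changes in round $t$ only if it is at most $B(t)$, and then it changes by at most $1$. So $D^i\le B(T)+1$ after $T$ rounds. The fallback rounds contribute at most $2\sqrt{T\ln m}$ by (2).

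**Loss and learning time.** Compare with a row $i\in BR(y)$. Taking expectations gives $\operatorname{Loss}(T)\le R(T)$. The terms

$$u(i_t,j_t)-u(x_t,j_t)+u(i,j_t)-V(y)$$

are martingale differences bounded by $2$. By Azuma's inequality, with probability at least $1-\delta$ the total payoff is at least

$$TV(y)-R(T)-\sqrt{8T\ln(1/\delta)}.\tag{6}$$

Since $L(T)=O(\ln T)$, this gives targeted optimality.

For fixed $\delta$, the average shortfall in (6) is $(\rho+o(1))\sqrt{2L(T)/T}$. Take $c>\rho$ and $T_\epsilon=2c^2\epsilon^{-2}L(\epsilon^{-2})$. The function $L(T)/T$ is nonincreasing, and $L(T_\epsilon)\sim L(\epsilon^{-2})$ because $\ln T_\epsilon\sim\ln\epsilon^{-2}$. For small $\epsilon$ the average shortfall is thus at most $\epsilon$ for all $T\ge T_\epsilon$.

**Settling.** Fix $y$ and let $T$ be large. By Proposition 6, outside an event of probability $o(e^{-h(T)})$ we have $z_t=c(y)$ for all $t>\sqrt T$. It remains to bound the probability that this holds and a fallback round occurs at or after $T$.

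Let $w_i=u_i-u_{c(y)}$, and let $S^i_t$ be the sum of $w_i(j_s)$ over the candidate rounds $s\le t$. On the event under consideration, $S^i_t$ differs from the account $D^i$ after round $t$ by at most $\sqrt T$.

For $0<\lambda\le1$,

$$\mathbb E_ye^{\lambda w_i}\le1+\lambda\mathbb E_yw_i+\tfrac12\lambda^2(1+\lambda)\mathbb E_yw_i^2 .$$

If $i\in BR(y)$, the right side is at most $\exp(\lambda^2(1+\lambda)\rho^2/2)$, because $c(y)$ is a centre. For other rows it is at most $1$ once $\lambda$ is small, because $\mathbb E_yw_i<0$. The type of each round is decided before $j_t$ is drawn. So for small $\lambda$ the process

$$\exp\big(\lambda S^i_t-t\lambda^2(1+\lambda)\rho^2/2\big)\tag{7}$$

is a nonnegative supermartingale starting at $1$.

Put $t_0=T$ and $t_{k+1}=t_k(1+1/L(t_k))$. Consider one block $[t_k,t_{k+1})$ and write $L=L(t_k)$. A fallback round $t$ in this block requires, for some $i$,

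$$S^i_{t-1}>B(t_k)-\sqrt{t_k}\ge\sqrt{t_k}\,\big(\rho\sqrt{2L}+L^{1/4}\big).$$

Apply the maximal inequality to (7) with $\lambda=\sqrt{2L/t_k}/\rho$. Since $\rho\le1$ and $\lambda L\to0$, the probability for this block is at most

$$m\exp\big(-2L-L^{3/4}+(L+1)(1+\lambda)\big)\le me^2\exp(-L-L^{3/4}).$$

At most $3L(2^lT)$ blocks start in $[2^lT,2^{l+1}T)$. Also $Le^{-L^{3/4}}=O(L^{-2})$. The sum over all blocks is therefore at most a constant times

$$\sum_{l\ge0}\frac{e^{-L(2^lT)}}{L(2^lT)^2}\le e^{-h(T)}\sum_{l\ge0}\frac1{\ln(2^lT)\,\big(\ln\ln(2^lT)\big)^2}=o(e^{-h(T)}).\qquad\square$$

### 5.3 Self-play

A second reason for Knobbout's choice of AWESOME is that it converges to a Nash equilibrium in self-play. This property can be added without changing the constant. We use a handshake in the spirit of Robson [11], repeated forever with fading strength. As in AWESOME, the copies know the game and compute the same equilibrium $(x^*,y^*)$.

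**Algorithm 2** Convergent follower with a handshake

Let $\gamma_k=k^{-1/4}$ and $\Gamma_k=\gamma_1+\dots+\gamma_k$. An *attempt* consists of pairs of rounds $k=1,2,\dots$.

1. In the first round of pair $k$, play action 1 with probability $\gamma_k$ and the equilibrium strategy otherwise. In the second round do the same with action 2.
2. For each player, let $X_k$ be the indicator that it played action 1 in the first round, minus the indicator that it did so in the second.
3. Stop the attempt after pair $k$ if $X_1+\dots+X_k<\Gamma_k/2$ for either player.
4. If the attempt stopped at $k=1$, start Algorithm 1 and keep it forever. If it stopped later, begin a new attempt.

**Proposition 8.** *Algorithm 2 has properties 2 and 3 of Proposition 7. In self-play the mixed actions converge almost surely to $(x^*,y^*)$.*

*Proof.* Note that $\Gamma_k\ge k^{3/4}$.

Against a stationary opponent $y$, the opponent's variables $X_k$ are independent with mean zero. By Hoeffding's inequality an attempt survives pair $k$ with probability at most $e^{-\sqrt k/8}$. It survives the first pair with probability $y_1(1-y_1)\le1/4$. Hence the number $H$ of rounds before Algorithm 1 starts has each of its moments bounded uniformly in $y$.

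These rounds add $O(1)$ to the loss. With probability $1-\delta/2$ they add $O(1/\delta)$ to the shortfall in (6), which we apply with $\delta/2$. This gives property 2. Property 3 follows because $P_y(H>T/2)$ decays faster than every power of $T$, and $h(T)-h(T/2)=O(1)$.

In self-play the two copies stop their attempts together. Since $\gamma_1=1$, no attempt stops at $k=1$. Within an attempt the $X_k$ are independent with mean $\gamma_k$.

Choose $K$ with $\sum_{k>K}2e^{-\sqrt k/8}<1$. With positive probability both players have $X_1=\dots=X_K=1$. Given this, each partial sum has mean at least $\Gamma_k$, and Hoeffding's inequality shows that the attempt stops with probability less than $1$. Attempts are independent and identically distributed, so almost surely one lasts forever. In that attempt the mixed actions tend to $(x^*,y^*)$. □

### 5.4 Comparison with AWESOME

**Proposition 9.** *Consider AWESOME with any precomputed equilibrium and an admissible schedule.*

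1. *It satisfies $\limsup_T\operatorname{Loss}(T)/\sqrt{T\ln T}=\infty$.*
2. *Suppose $e_r,s_r=\Theta(1/r)$ and $N_r=\Theta(r^4)$, as in Knobbout's schedule. Then $\operatorname{Loss}(T)=\Theta(T^{4/5})$ and $\tau(\epsilon,\delta)=O((\epsilon\delta)^{-5})$, so AWESOME is targeted optimal against stationary opponents. For every small enough fixed $\delta$, $\tau(\epsilon,\delta)=\Theta(\epsilon^{-5})$.*

*Proof.* *Step 1: calm runs.* Draw a run's random row $i$ in advance, and lay out its epochs as if it never ended. Call the run *calm* if $\|\hat y^r-y\|_\infty\le s_{r+1}/2$ for all $r\ge2$. By Chebyshev's inequality, epoch $r$ violates this with probability at most $4/(N_rs_{r+1}^2)\le a_r$. So a run is calm with probability at least $q=\prod_{r\ge2}(1-a_r)>0$, whatever $y$, $i$ and the earlier runs are.

In a calm run the opponent never triggers a restart, since that test is first applied at an epoch $r\ge3$. The gain from leaving row $i$ after epoch $r\ge2$ is at most $\operatorname{gap}(i,y)+|A|s_{r+1}/2$. This has two consequences for a calm run.

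- If $\operatorname{gap}(i,y)\le s_J$, the run lasts at least $J$ epochs and plays only $x^*$ and $i$ during them.
- If $\operatorname{gap}(i,y)=0$, the run never ends. So the expected number of runs is at most $m/q$.

*Step 2: a lower bound for every schedule.* Let $T_J=N_1+\dots+N_J$, with $J$ large enough that $s_J\le1$. With the notation of Proposition 2, put $y^\pm=y^\circ\pm s_Jv$. Then

$$\operatorname{gap}(x^*,y^+)+\operatorname{gap}(x^*,y^-)\ge ds_J,\qquad\operatorname{gap}(i_\mp,y^\pm)=ds_J\le s_J .$$

Choose the sign for which $x^*$ has gap at least $ds_J/2$. With probability at least $q/m$, the first run is calm and draws $i_\mp$. Thus

$$P_{y^\pm}\big(G_{T_J}\ge ds_JT_J/2\big)\ge q/m.\tag{8}$$

If the loss were $O(\sqrt{T\ln T})$, then (8) would give $s_J^2=O((\ln T_J)/T_J)$. Since $N_r\le T_r$, for some $c>0$ and all large $r$ we would have

$$a_r\ge c\,\frac{T_{r+1}/T_r}{\ln T_{r+1}}\ge c\,\frac{\ln T_{r+1}-\ln T_r}{\ln T_{r+1}}.$$

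The sum of the last expression over $K\le r<K'$ is at least $c(1-\ln T_K/\ln T_{K'})$, which tends to $c$ as $K'\to\infty$. This holds for every large $K$, contradicting summability. The first claim follows.

*Step 3: the polynomial schedule.* Here $T_J=\Theta(J^5)$ and $s_JT_J=\Theta(J^4)$. The loss is nondecreasing in $T$, so (8) gives $\operatorname{Loss}(T)=\Omega(T^{4/5})$. For $\delta<q/m$, take the largest $J$ with $ds_J/4>\epsilon$. Then (8) and (1) give $\tau(\epsilon,\delta)\ge T_J=\Omega(\epsilon^{-5})$ for small $\epsilon$.

For the upper bound, a run begins at most $J=O(T^{1/5})$ epochs by time $T$. Its first epoch and the epoch just after leaving $x^*$ together cost $O(J^4)$. In any other epoch $r$, the preceding test ensures that the action $x$ being played satisfies

$$\operatorname{gap}(x,\hat y^{r-1})\le\max\big(|A|e_{r-1},\,2|A|s_r\big)=O(1/r).$$

Hence $\operatorname{gap}(x,y)\le O(1/r)+\|\hat y^{r-1}-y\|_1$. Given the history before the run, the last term has expectation at most $\sqrt{n/N_{r-1}}=O(r^{-2})$.

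Each run therefore has conditional expected loss $O(J^4+\sum_{r\le J}r^3)=O(T^{4/5})$, uniformly in $y$. Multiplying by the expected number of runs gives $\operatorname{Loss}(T)=O(T^{4/5})$.

Finally, by (1) and the inequalities of Markov and Chebyshev, the average shortfall exceeds $\epsilon$ with probability $O(T^{-1/5}/\epsilon+1/(T\epsilon^2))$. This gives $\tau(\epsilon,\delta)=O((\epsilon\delta)^{-5})$. □

## 6. DISCUSSION AND FUTURE RESEARCH

### 6.1 Discussion

Propositions 3, 7 and 8 determine the optimal leading constant for a convergent follower, with or without convergence in self-play. Algorithm 2 has the three properties that Knobbout asks of a following component. It is pure consistent at a polynomial rate, it is targeted optimal, and it converges to a Nash equilibrium in self-play.

As an example, take the battle of the sexes of Section 4.4 in its original units. The only tie is at $y=(1/4,3/4)$. There the two rows are at squared distance $3$, so $\rho^2=3/4$. For small fixed $\delta$ the learning times are as follows.

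| Follower | Learning time |
|---|---|
| Exponential weights, with no convergence requirement | $O(\epsilon^{-2})$ |
| Best convergent follower | $\tfrac32\,\epsilon^{-2}\ln\ln(1/\epsilon)$ |
| Best follower that settles with tail $O(t^{-\alpha})$ | $3\alpha\,\epsilon^{-2}\ln(1/\epsilon)$ |
| AWESOME with Knobbout's schedule | $\Theta(\epsilon^{-5})$ |

The two middle rows are sharp in the limsup sense. Up to a factor $1+o(1)$, they are attained for all small $\epsilon$, and every eligible strategy needs that long along a sequence $\epsilon\to0$. As in the definition of targeted optimality, the worst opponent may depend on $\epsilon$.

### 6.2 Future research

Algorithm 1 has the sharp regret bound against arbitrary opponents, while Algorithm 2 converges in self-play. We have not determined the best constant when both properties are required together. We also make no claim that $\rho$ or the list of centres can be computed efficiently in large games.

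Finally, several independent stationary opponents produce ties along algebraic sets, in place of polytopes. Proposition 5 would need a new argument in that setting.
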